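# Robust Equilibria in Ride-Sharing Networks with Driver Entry: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cashore, Frazier and Tardos proposed pricing a stochastic ride-sharing network by re-solving a fluid program in every period. Their main theorem says that, in a large market, all approximate equilibria under these prices are approximately welfare-optimal. We give a short, self-contained proof based on one revealed-preference inequality. It applies when the matching process satisfies a precise form of their matching assumption, and drivers enter at a positive rate wherever riders can appear after the first period. The entry condition is not stated in their preprint. With two or more locations it follows from the strongest reading of their matching assumption, and we show by example that the theorem is false without it. In the fluid model, the same argument shows that exact equilibria are optimal with no entry condition, and that approximate equilibria are approximately optimal if drivers enter at every location.

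## 1 Introduction

A ride-sharing platform sets prices, but its drivers decide which trips to take and where to wait. Good prices should therefore make every equilibrium efficient, including those the platform did not intend. Cashore, Frazier and Tardos [3], henceforth CFT, proposed *stochastic spatiotemporal pricing* (SSP) for this purpose. Their main result is that all approximate equilibria of SSP are nearly welfare-optimal in a large market.

Their proof is long. It establishes differentiability of optimal welfare through uniqueness of Lagrange multipliers, with a separate analysis at the boundary. It then shows that all requests are served by comparing two cost structures on an auxiliary network. Finally, it repeats this with approximate multipliers and reduces the finite market to that approximate fluid case.

We replace these steps with one observation. Compare an equilibrium with the platform's plan. Drivers depart from the plan only by moving toward locations that are worth more than planned. By concavity, such a movement makes those locations worth less. These facts are compatible only if every location has its planned value, and then the equilibrium is optimal. Compactness extends this to approximate equilibria and to finite markets.

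Two points about scope should be made at the outset. First, as in CFT, the finite-market theorem is conditional on properties of the matching process. CFT conjecture one of these for their two-stage process. We verify all of them for its first stage, and do not settle the conjecture. Second, the theorem needs a condition on driver entry. If CFT's matching assumption is read as a total-variation bound that covers deviations, that condition is automatic, and we recover their theorem in full. Under a weak reading their statement is false, and ours is a corrected form of it.

The paper is organized as follows.

- In §3 we characterize optimal plans and show that optimal welfare has a Lipschitz gradient, without using Lagrange multipliers.
- In §4 we prove the revealed-preference lemma and deduce CFT's three theorems, keeping their numbering. The finite-market statements use the matching and entry conditions. The approximate fluid statement uses entry at every location.
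- In §5 we show that these entry conditions cannot be dropped.

Like CFT, we give no rate of convergence.

### 1.1 Related Work

The closest work is CFT. The model and mechanism are theirs, as is the plan of showing by backward induction that a driver's value equals the marginal welfare of supply. Our comments, including the counterexample, concern their arXiv version. We make no claim about the wording of the hypotheses in the journal version. SSP builds on the complete-information mechanism of Ma, Fang and Parkes [7].

The ideas behind our argument are classical. Adding two optimality inequalities gives the law of supply [8, §5.C]. Opposing that law to a monotone coupling is the uniqueness argument of Lasry and Lions [6]; see Gomes, Mohr and Souza [5] for discrete time and finite states. The second inequality in (5) below is cocoercivity, familiar from Baillon and Haddad [1].

Bonnans, Lavigne and Pfeiffer [2] connect discrete potential mean field games to convex programs. Their agents choose their own transitions. Under SSP a driver must wait for an offer, and the current price does not respond to refusals, so one must still show that the market clears. Lemma 3 does this. Ghili and Kumar [4] study how market thickness affects where drivers go, which is also the issue in §5. Our proofs use none of the results of these papers.

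## 2 Model Description

**Network.** There is a finite set of locations $\mathcal L$ and there are $T$ periods. Scenarios form a finite tree. We write $\omega$ for the current scenario and $\omega'$ for its random successor, and usually suppress $\omega$. A trip from $\ell$ to $d$ takes one period and costs $c_{\ell d}$. Drivers never exit.

**Riders and entering drivers.** In the *two-level model* with population size $k$, each period brings $M_\ell$ new drivers to $\ell$ and $D_{\ell d}$ potential riders to route $(\ell,d)$. Given $\omega$, the next scenario and its arrivals are independent of earlier events. A rider requests a trip if her value exceeds the price $P_{\ell d}$.

**Assumption 1.** *In each scenario, $M_\ell/k$ and $D_{\ell d}/k$ have means $\bar M_\ell$ and $\bar D_{\ell d}$ that do not depend on $k$, and they converge to these means in probability. Values on a route are i.i.d. with a continuous distribution function $F_{\ell d}$, whose inverse is Lipschitz on $[0,1]$ and vanishes at $0$.*

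This is assumed throughout. Since the counts are nonnegative, the convergence also holds in $L^1$.

**Driver choices.** In each period, driver $i$ makes a *choice*, consisting of thresholds $x_{id}\in[0,C]$ and a relocation destination $e_i$. She draws an independent disutility $X_i$, uniform on $[0,C]$, where $C>0$. She then receives an offer $b_i\in\mathcal L\cup\{\emptyset\}$. If $b_i=d$ and $X_i\le x_{id}$, she carries the rider and earns $P_{\ell d}-X_i-c_{\ell d}$. Otherwise she drives empty to $e_i$ and earns $-c_{\ell e_i}$.

Offers are made only on routes with requests, and dispatches never exceed requests. There is no preferential dispatch: $b_i$ is independent of $X_i$, and its law does not depend on $i$'s own choice.

**States and approximate equilibria.** A state consists of the scenario and the positions of the drivers. Its supply vector $S$ counts the drivers at each location, divided by $k$. As in CFT, total volume is capped: a state is *admissible* if $\sum_\ell S_\ell\le\gamma_\omega$. The caps leave room for entrants, meaning that $\gamma_{\omega'}>\gamma_\omega+\sum_\ell\bar M_{\ell,\omega'}$.

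A strategy maps states to choices. A profile is an *$(\epsilon,\delta)$-equilibrium* if, at every admissible state, at most $\delta k$ drivers can raise their expected utility-to-go by more than $\epsilon$ by changing strategy. CFT impose this conditionally on each offer and disutility, which implies our condition by averaging. Their strategies depend only on $(\ell,\omega,S)$, and so do all the deviations used to prove Theorem 3.

Welfare is the value of the riders served, less driving costs and disutilities. We write $W$ for expected welfare-to-go, divided by $k$.

**Margins.** Given prices $P\ge0$ and a vector $u$ of continuation values, put

$$r_\ell=\max_d\,(u_d-c_{\ell d}),\qquad s_{\ell d}=r_\ell-(u_d-c_{\ell d}),\qquad m_{\ell d}=P_{\ell d}-s_{\ell d},\qquad m_\ell=\max_d m_{\ell d}\ge0 .$$

Driving empty to $d$ is worth $r_\ell-s_{\ell d}$, and carrying a rider there is worth $r_\ell+m_{\ell d}-X$.

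**The stochastic fluid model.** Here arrivals equal their means, and the request volume is $R_{\ell d}=\bar D_{\ell d}(1-F_{\ell d}(P_{\ell d}))$. Drivers at $\ell$ share thresholds $x_{\ell d}$ and a relocation distribution $\rho_\ell$, both depending on $(\omega,S)$. Matching yields dispatch volumes $g_{\ell d}$, with mean disutility $x_{\ell d}/2$. The remaining drivers relocate:

$$h_{\ell d}=\rho_{\ell d}\Big(S_\ell-\sum_e g_{\ell e}\Big).\tag{1}$$

The volume arriving at $d$ is $y_d=\sum_\ell(g_{\ell d}+h_{\ell d})$, so the next supply vector is $\bar M_{\omega'}+y$.

Driver values $\mathcal V$ are zero after period $T$. Before that, take $u_d=\mathbb E\,\mathcal V_d(\omega',\bar M_{\omega'}+y)$ and set

$$\mathcal V_\ell(\omega,S)=r_\ell+\frac1{S_\ell}\sum_d\Big[g_{\ell d}\Big(m_{\ell d}-\frac{x_{\ell d}}2\Big)-h_{\ell d}s_{\ell d}\Big].\tag{2}$$

CFT's formula is undefined at $S_\ell=0$. There we take the upper limit as $S_\ell\downarrow0$, in line with their one-sided convention for marginal welfare. A fluid profile is an *$\epsilon$-equilibrium* if, at every state and on every route,

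$$\begin{aligned}
h_{\ell d}>\epsilon&\ \Rightarrow\ s_{\ell d}\le\epsilon,\\
g_{\ell d}>\epsilon&\ \Rightarrow\ x_{\ell d}\le m_{\ell d}+\epsilon,\\
R_{\ell d}>\epsilon,\ x_{\ell d}<C-\epsilon&\ \Rightarrow\ m_{\ell d}\le x_{\ell d}+\epsilon .
\end{aligned}\tag{3}$$

These are CFT's conditions written in terms of margins. The equilibrium is *exact* if $\epsilon=0$.

## 3 Optimal Plans in the Stochastic Fluid Model

A *plan at $S$* is a pair $z=(g,h)\ge0$ with $\sum_d(g_{\ell d}+h_{\ell d})=S_\ell$ for all $\ell$. Define $p_{\ell d}(a)=F_{\ell d}^{-1}(1-a/\bar D_{\ell d})$ for $0\le a<\bar D_{\ell d}$, and $p_{\ell d}(a)=0$ for $a\ge\bar D_{\ell d}$. With the convention $0/0=0$, let

$$U(g)=\sum_{\ell,d}\int_0^{g_{\ell d}}p_{\ell d}(a)\,da,\qquad K(z)=\sum_{\ell,d}c_{\ell d}(g_{\ell d}+h_{\ell d})+\sum_\ell\frac{C(\sum_dg_{\ell d})^2}{2S_\ell}.$$

Thus $U$ is the value of serving the highest-value riders, and $K$ is the cost of using the lowest-disutility drivers. The function $K$ is continuous, and it is convex on the plans at any fixed $S$. Optimal fluid welfare is zero after period $T$, and before that it is

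$$\Phi_\omega(S)=\max_{z\text{ at }S}\mathcal W(z),\qquad \mathcal W(z)=U(g)-K(z)+\Psi(y),\qquad\Psi(y)=\mathbb E\,\Phi_{\omega'}(\bar M_{\omega'}+y).$$

We first solve this problem with $U$ and $\Psi$ replaced by linear functions. For fixed $(P,u)$, put

$$\Lambda(z)=P\cdot g+u\cdot y-K(z),\qquad v_\ell(P,u)=r_\ell+\mathbb E(m_\ell-X)^+ .$$

The number $v_\ell$ is the value of a driver who can have whichever dispatch she likes. It is Lipschitz in $(P,u)$.

**Lemma 1.** *The maximum of $\Lambda$ over plans at $S$ is $S\cdot v(P,u)$. A plan attains it if and only if, for all $\ell$ and $d$,*

$$h_{\ell d}>0\Rightarrow s_{\ell d}=0,\qquad g_{\ell d}>0\Rightarrow m_{\ell d}=m_\ell,\qquad\sum_dg_{\ell d}=S_\ell\,\frac{\min(m_\ell,C)}C.\tag{4}$$

*Proof.* Take a location with $S_\ell>0$ and let $\theta=\sum_dg_{\ell d}/S_\ell\in[0,1]$. Its contribution to $\Lambda$ is

$$S_\ell r_\ell+\sum_dg_{\ell d}m_{\ell d}-\sum_dh_{\ell d}s_{\ell d}-S_\ell\frac{C\theta^2}2\ \le\ S_\ell\Big(r_\ell+\theta m_\ell-\frac{C\theta^2}2\Big).$$

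Equality holds exactly under the first two conditions. The right side has the unique maximizer $\theta=\min(m_\ell,C)/C$, where it equals $S_\ell v_\ell$. ∎

Say that a function $\phi$ on a nonnegative orthant has *slope* $q$ if, for some $\kappa>0$ and all $a,b$,

$$\phi(b)\le\phi(a)+q(a)\cdot(b-a),\qquad (q(a)-q(b))\cdot(a-b)\le-\kappa\|q(a)-q(b)\|^2.\tag{5}$$

Then $q$ is Lipschitz, by Cauchy–Schwarz, and $\phi$ is continuous. The function $U$ has slope $p$, because each $p_{\ell d}$ is nonincreasing and Lipschitz.

**Lemma 2.** *Each $\Phi_\omega$ has a slope $\eta_\omega$, and $\Psi$ has slope $\psi(y)=\mathbb E\,\eta_{\omega'}(\bar M_{\omega'}+y)$. A plan is optimal if and only if it satisfies (4) with $(P,u)=(p(g),\psi(y))$. All optimal plans at $S$ give the same $(P,u)$, and $\eta_\omega(S)=v(P,u)$.*

*Proof.* We use backward induction, with $\eta=0$ after period $T$. Averaging (5) over $\omega'$ and applying Jensen's inequality shows that $\Psi$ has slope $\psi$. In particular $\mathcal W$ is continuous, so optimal plans exist.

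Write $\Lambda_z$ for $\Lambda$ at $(p(g),\psi(y))$. For any plans $z,z'$, even at different supply vectors, (5) gives

$$\mathcal W(z')-\mathcal W(z)\le\Lambda_z(z')-\Lambda_z(z).\tag{6}$$

So $z$ is optimal if it maximizes $\Lambda_z$. Conversely, let $z$ be optimal at $S$, let $z'$ be any plan at $S$, and put $w=(1-\lambda)z+\lambda z'$. By (6) and the concavity of $\Lambda_w$,

$$0\le\Lambda_w(z)-\Lambda_w(w)\le\lambda\big(\Lambda_w(z)-\Lambda_w(z')\big).$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$ shows that $z$ maximizes $\Lambda_z$. Lemma 1 now gives the characterization.

Next let $z,z'$ be optimal at $S,S'$, with associated vectors $(P,u,v)$ and $(P',u',v')$. Lemma 1 gives $S\cdot v=\Lambda_z(z)$ and $S\cdot v'\ge\Lambda_{z'}(z)$. Hence

$$S\cdot(v-v')\le(P-P')\cdot g+(u-u')\cdot y .$$

Adding the same inequality with the roles exchanged, we obtain

$$(S-S')\cdot(v-v')\le(P-P')\cdot(g-g')+(u-u')\cdot(y-y')\le-\kappa\big(\|P-P'\|^2+\|u-u'\|^2\big).$$

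Taking $S=S'$ shows that $(P,u)$ is unique, so we may define $\eta_\omega(S)=v(P,u)$. Since $v$ is Lipschitz, the same display gives the second inequality of (5) for $\eta_\omega$. The first follows from (6) and Lemma 1:

$$\Phi_\omega(S')-\Phi_\omega(S)\le\Lambda_z(z')-\Lambda_z(z)\le(S'-S)\cdot v.\qquad∎$$

## 4 The SSP Mechanism

At $(\omega,S)$, SSP selects an optimal plan $z^*=(g^*,h^*)$ and posts the prices $P=p(g^*)$. Put $u^*=\psi(y^*)$. Stars will mark the margins computed from $(P,u^*)$, and the *planned threshold* is $x^*_\ell=\min(m^*_\ell,C)$. By Lemma 2,

$$\sum_dg^*_{\ell d}=S_\ell\frac{x_\ell^*}C,\qquad\eta_\ell(S)=r^*_\ell+\frac{x^*_\ell}C\Big(m^*_\ell-\frac{x^*_\ell}2\Big).\tag{7}$$

If $g^*_{\ell d}>0$, then $P_{\ell d}\ge m^*_{\ell d}\ge x^*_\ell>0$. It follows that the expected request volume is exactly $g^*$ on every route.

Since $\mathcal W$ and $\Phi$ are continuous, a limit of optimal plans is optimal. The prices and starred quantities converge along with the plans.

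The first stage of CFT's matching process reserves a volume $Cg^*_{\ell d}/x^*_\ell$ of drivers for each destination $d$. It offers $d$ within this group until the requests run out. A second stage offers unserved requests to drivers who have had no offer. In the fluid model, with or without the second stage, this gives

$$g\le g^*,\qquad g_{\ell d}\ge g^*_{\ell d}\min(1,x_{\ell d}/x^*_\ell)\quad\text{whenever }g^*_{\ell d}>0.\tag{8}$$

We use nothing else about fluid matching.

For the two-level model, CFT allow any process that selects drivers at random and has three informally stated properties. We make these precise as follows. Consider admissible states with a common scenario and $k\to\infty$, along which $S^k\to S$ and $z^{*k}\to z^*$. Let the drivers make arbitrary choices. Let $Z=(G,H)$ be the realized dispatch and relocation counts and $Y$ the arrival counts, all divided by $k$. Say that the drivers *follow* $(x,\rho)$ if:

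- the volume of drivers at $\ell$ with $e_i=d$ tends to $S_\ell\rho_{\ell d}$; and
- in expectation, only $o(k)$ drivers answer their offer differently than the thresholds $x_{\ell d}$ prescribe.

**Assumption 2 (matching).** *Along every such sequence the following hold.*

1. *If the drivers follow $(x,\rho)$, then along a subsequence $Z$ converges in probability to a nonrandom plan $(g,h)$ satisfying (1). Moreover, if $S_\ell>0$ and $x_{\ell d}>0$, the drivers at $\ell$ are offered $d$ with probabilities that differ by $o(1)$.*
2. *In this limit, $g_{\ell d}<g^*_{\ell d}$ only if $x_{\ell d}<x^*_\ell$.*
3. *Let $Y'$ be the arrivals when one driver $i$ substitutes any choice for her own. For each Lipschitz function $\phi$, uniformly in the driver and the choice,*
$$\mathbb E\,\big|\,\mathbb E[\phi(Y')\mid b_i,X_i]-\mathbb E\,\phi(Y)\big|\to0 .$$

Appendix A verifies this assumption for the first-stage process.

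**Assumption 3 (entry).** *In every scenario after the first period, $\bar M_\ell>0$ at each location $\ell$ with $\sum_d\bar D_{\ell d}>0$.*

The entry rates may be arbitrarily small. Locations without riders, such as those that model exit or a trip in progress, need no entrants.

### 4.1 Incentive Compatibility of the Plan

A choice is *compliant* if it uses the threshold $x^*_\ell$ on every route and a relocation destination $e$ with $s^*_{\ell e}=0$. A strategy is compliant if all its choices are. Let $\Sigma^*$ be the compliant fluid profile with $\rho_{\ell d}$ proportional to $h^*_{\ell d}$ wherever $\sum_dh^*_{\ell d}>0$. Let $\Pi^{(k)}$ be the compliant two-level profile that rounds these proportions to whole drivers.

**Theorem 1.** *(1) In the fluid model, $\Sigma^*$ is an exact equilibrium. (2) Under Assumptions 2 and 3, $\Pi^{(k)}$ is an $(\epsilon_k,0)$-equilibrium for some $\epsilon_k\to0$.*

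*Proof of (1).* By (8) and (1), $\Sigma^*$ produces the plan $z^*$. Suppose that $\mathcal V=\eta$ in the next period. Then $u=u^*$, and (4) gives (3) with $\epsilon=0$. By (2) and (7), $\mathcal V_\ell=\eta_\ell$ in the current period when $S_\ell>0$. Continuity of $\eta$ extends this to $S_\ell=0$, completing the backward induction. ∎

Part (2) is proved in §4.4.

### 4.2 Robustness of Equilibria

**Theorem 2 (fluid model).** *Under SSP, every exact equilibrium has $W=\Phi$ at every state. If $\bar M_\ell>0$ at every location in every scenario after the first period, then every $\epsilon$-equilibrium has $|\Phi-W|\le\epsilon'$ at all admissible states, where $\epsilon'\to0$ as $\epsilon\to0$.*

**Theorem 3 (two-level model).** *Suppose Assumptions 2 and 3 hold, and let $\alpha_k,\delta_k\to0$. There is a sequence $\epsilon_k\to0$ such that, under SSP with population size $k$, every $(\alpha_k,\delta_k)$-equilibrium has $|\Phi-W|\le\epsilon_k$ at every admissible state.*

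Both theorems rest on the next lemma.

**Lemma 3 (revealed preference).** *Let $z^*$ be an optimal plan at $S$, with prices $P$. Let $z$ be a plan at $S$ with $g\le g^*$, and compute margins from $P$ and $u=\psi(y)$. Suppose that on every route*

$$h_{\ell d}>0\Rightarrow s_{\ell d}=0,\qquad\qquad g_{\ell d}<g^*_{\ell d}\Rightarrow m_{\ell d}<x^*_\ell .\tag{9}$$

*Then $g=g^*$, $u=u^*$, and $z$ is optimal.*

*Proof.* Put

$$\Delta_{\ell d}=(u_d-u^*_d)-(r_\ell-r^*_\ell)=s^*_{\ell d}-s_{\ell d}=m_{\ell d}-m^*_{\ell d}.$$

The two plans send the same volume out of each location, so

$$(u-u^*)\cdot(y-y^*)=\sum_{\ell,d}\Big[\Delta_{\ell d}\,h_{\ell d}-\Delta_{\ell d}\,h^*_{\ell d}-\Delta_{\ell d}\,(g^*_{\ell d}-g_{\ell d})\Big].$$

All three terms in the bracket are nonnegative:

- If $h_{\ell d}>0$, then $s_{\ell d}=0$, so $\Delta_{\ell d}\ge0$.
- If $h^*_{\ell d}>0$, then $s^*_{\ell d}=0$, so $\Delta_{\ell d}\le0$.
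- If $g_{\ell d}<g^*_{\ell d}$, then $m_{\ell d}<x^*_\ell\le m^*_{\ell d}$, so $\Delta_{\ell d}<0$ and the last term is strictly positive.

By (5), however, the left side is at most $-\kappa\|u-u^*\|^2$. Hence $u=u^*$ and $g=g^*$. The plan $z$ now satisfies (4) with $(P,u)=(p(g),\psi(y))$, so it is optimal by Lemma 2. ∎

### 4.3 Proof of Theorem 2

We begin with the approximate statement. Let $\Sigma^n$ be $\epsilon_n$-equilibria with $\epsilon_n\to0$. We show by backward induction that, whenever $S^n\to S$,

$$W^n(\omega,S^n)\to\Phi_\omega(S),\qquad\mathcal V^n_\ell(\omega,S^n)\to\eta_\ell(S)\ \text{ if }S_\ell>0 .$$

This suffices, since the admissible states form a compact set.

It is enough to find, within any subsequence, a further one along which the claim holds. So we may assume that the optimal plans, the realized plans and the thresholds converge, to $z^*$, $z$ and $x$. Entry makes every coordinate of $\bar M_{\omega'}+y$ positive. By induction, the drivers' continuation values therefore converge to $u=\psi(y)$. Passing to the limit shows that (8) holds and that (3) holds with $\epsilon=0$.

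If $g_{\ell d}<g^*_{\ell d}$, then (8) gives $x_{\ell d}<x^*_\ell\le C$, and (3) gives $m_{\ell d}\le x_{\ell d}<x^*_\ell$. Thus (9) holds. By Lemma 3, $g=g^*$, $u=u^*$, and $z$ is optimal.

On each route with $g_{\ell d}>0$, condition (3) now forces $x_{\ell d}=\min(m_{\ell d},C)=x^*_\ell$. Comparing (2) with (7) gives the claim about values. In the limit all requests are served, so rider value tends to $U(g)$. Costs and disutilities tend to $K(z)$ by (7), and future welfare tends to $\Psi(y)$ by induction. Hence $W^n\to\mathcal W(z)=\Phi_\omega(S)$.

For an exact equilibrium, run the same argument on constant sequences. It gives $W=\Phi$, and $\mathcal V_\ell=\eta_\ell$ for $S_\ell>0$. The latter extends to $S_\ell=0$ by continuity of $\eta$, so the induction needs no entry. ∎

### 4.4 Proof of Theorem 3 and Theorem 1(2)

Let $\Pi^k$ be either a sequence of $(\alpha_k,\delta_k)$-equilibria or the sequence $\Pi^{(k)}$. We prove two claims by backward induction, each uniformly over admissible states.

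**(A)** $W-\Phi\to0$.

**(B)** Fix $\mu>0$. Consider any driver at a location $\ell$ that has $S_\ell\ge\mu$ or has no rider demand, and let the other drivers use $\Pi^k$. Every strategy gives her at most $\eta_\ell(S)+o(1)$. Every compliant strategy gives her at least $\eta_\ell(S)-o(1)$.

Both claims are trivial after period $T$. Claim (A), applied to every sequence of equilibria, is Theorem 3.

For the induction step, take any sequence of admissible states. As before, we may pass to a subsequence. So assume that $\omega$ is fixed, that $S^k\to S$ and $z^{*k}\to z^*$, that the relocation shares tend to some $\rho$, and that $\mathbb E\,\psi(Y)$ tends to some vector $u$. Compute margins from $u$ and the limiting prices $P$.

**Step 1: each driver faces a one-period problem.** For a driver $i$ at $\ell$ and a choice $\sigma$ with relocation destination $e$, let

$$J_i(\sigma)=r_\ell+\mathbb E\big[(m_{\ell b_i}-X_i)\mathbf 1\{\text{accepts}\}-s_{\ell e}\mathbf 1\{\text{relocates}\}\big].$$

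This is her expected current reward at prices $P$, plus the value of $u$ at her destination $d_i$. We claim that, uniformly in $i$ and $\sigma$,

$$\text{playing }\sigma\text{ now yields at most }J_i(\sigma)+o(1),\text{ with equality if later play is compliant.}\tag{10}$$

Let $\mu$ be smaller than every positive entry rate. By Assumptions 1 and 3, with probability $1-o(1)$ the next state is admissible and has supply at least $\mu$ at every location with rider demand. Utilities are bounded, so the remaining event is negligible.

By (B), her continuation value is then at most the $d_i$ coordinate of $\eta_{\omega'}(Y'+M/k)$, up to $o(1)$, with equality under compliant play. Averaging over $\omega'$ and $M$ gives $\psi_{d_i}(Y')+o(1)$. Since $d_i$ is a function of $(b_i,X_i)$, Assumption 2(3) replaces this by $u_{d_i}$ in expectation. This proves (10).

The law of $b_i$ does not depend on $\sigma$. So $J_i$ is maximized by a destination with $s_{\ell e}=0$ and the thresholds $x_{\ell d}=\min(m_{\ell d}^+,C)$. Say that $i$ *errs* if she answers an offer differently than $x$ prescribes. With $m_{\ell\emptyset}=0$, the maximum is $\bar J_i=r_\ell+\mathbb E(m_{\ell b_i}-X_i)^+$, and

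$$\bar J_i-J_i(\sigma)=\mathbb E\big[\,|m_{\ell b_i}-X_i|\,\mathbf 1\{\text{errs}\}+s_{\ell e}\mathbf 1\{\text{relocates}\}\big].\tag{11}$$

**Step 2: the limiting trips are optimal.** Suppose first that the $\Pi^k$ are equilibria. A driver may deviate to a maximizer of $J_i$ followed by compliant play. By (10), the regret (11) is therefore uniformly $o(1)$ for all but $\delta_kk$ drivers. For any $\theta>0$, such a driver errs with probability at most $o(1)/\theta+2\theta/C$. So the drivers follow $(x,\rho)$.

By Assumption 2(1), we may assume that $Z\to z=(g,h)$ in probability. It follows that $u=\psi(y)$. We have $g\le g^*$ because dispatches never exceed requests. Summing (11) over drivers and dividing by $k$ gives $\sum_{\ell,d}h_{\ell d}s_{\ell d}=0$. If $g_{\ell d}<g^*_{\ell d}$, Assumption 2(2) gives $x_{\ell d}<x^*_\ell\le C$, and hence $m_{\ell d}<x^*_\ell$. Thus (9) holds, and Lemma 3 applies.

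If instead $\Pi^k=\Pi^{(k)}$, the drivers follow the planned thresholds and proportions. Then Assumption 2(1)–(2) gives $z=z^*$ directly.

In both cases $z$ is optimal, $g=g^*$ and $u=u^*$. Also, on each route with $g^*_{\ell d}>0$, the drivers follow the threshold $x^*_\ell$.

**Step 3: driver values equal marginal welfare.** We have $r_\ell\le\bar J_i\le v_\ell(P,u)=\eta_\ell(S)$. With (10), this gives the upper bound in (B).

Offers occur only on routes with $g^{*k}_{\ell d}>0$. By (4), a compliant choice thus has zero regret for the margins at $S^k$. Those margins converge to $(m,s)$, so its regret (11) is $o(1)$. By (10), a compliant strategy earns $\bar J_i+o(1)$, and no strategy earns more than $\bar J_i+o(1)$. This holds for every driver, which proves Theorem 1(2).

To finish (B), we show that $\bar J_i\to\eta_\ell(S)$. If $m_\ell=0$, then $r_\ell=\eta_\ell(S)$ and there is nothing to prove. This covers locations without rider demand, where prices are zero.

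Otherwise $S_\ell>0$ and $x^*_\ell>0$. On a route with $g^*_{\ell d}>0$, offers are accepted at the limiting rate $x^*_\ell/C$, and the accepted volume tends to $g^*_{\ell d}$. By Assumption 2(1), each driver at $\ell$ is therefore offered $d$ with probability tending to $Cg^*_{\ell d}/(x^*_\ell S_\ell)$. These limits sum to one by (7), and $m_{\ell d}=m_\ell$ on all such routes. Hence $\bar J_i\to r_\ell+\mathbb E(m_\ell-X)^+=\eta_\ell(S)$.

**Step 4: welfare converges to the optimum.** The riders who request trips have expected total value $kU(g^{*k})$. In expectation only $o(k)$ of them go unserved, so normalized rider value tends to $U(g)$. Driving costs converge because $Z\to z$. Normalized disutility tends to $\sum_{\ell,d}g_{\ell d}x^*_\ell/2$, so by (7) the total cost tends to $K(z)$.

Future welfare tends to $\Psi(y)$ by (A) for the next period. Inadmissible next states contribute $o(1)$, because welfare-to-go grows at most linearly with volume and $M/k$ converges in $L^1$. Hence $W\to\mathcal W(z)=\Phi_\omega(S)$, which proves (A). ∎

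**Remark.** CFT use the third matching property conditionally on each value of $(b_i,X_i)$. If it is assumed in that form, (10) and (11) hold conditionally, with the same proof. Theorem 1(2) then holds for their conditional notion of equilibrium. For equilibria of that kind, Step 2 shows that the thresholds of all but $\delta_kk$ drivers converge uniformly on the routes that can be offered. Parts 1 and 2 of Assumption 2 are then needed only for such nearly unanimous profiles, which are the ones CFT analyze.

## 5 The Role of Driver Entry

Claim (B) can fail at a nearly empty location. SSP prices a lone driver's location so as to attract about one request in expectation, and with constant probability no request arrives. The following variant of the example in CFT's §5 shows that this can keep every driver away.

**Proposition 1.** *There is a market satisfying Assumption 1 in which SSP has the following equilibria, each losing welfare at least $1/128$: an exact two-level equilibrium for every $k\ge2$ and every matching process, and a fluid $\epsilon$-equilibrium for every $\epsilon>0$.*

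*Proof.* Take locations $A$ and $B$, two periods with one scenario each, and $C=1/4$.

- In period 1, $k$ drivers enter at $A$ and there are no riders. From either location, driving to $A$ is free and driving to $B$ costs $3/4$.
- In period 2, no drivers enter and driving is free. There are $k$ riders on route $(B,B)$, with values uniform on $[0,1]$.

Sending volume $a$ to $B$ and dispatching all of it yields $a-a^2/2-a/8-3a/4$. At $a=1/8$ this equals $1/128$, so $\Phi\ge1/128$.

In the two-level model, let every driver go to $A$ in period 1, whatever the state. In period 2, let her accept exactly when $X$ is at most the price, which is optimal. A driver who deviates to $B$ is alone there, so $g^*\le1/k$. The probability of any request is then at most $1-(1-1/k)^k\le3/4$, and the price is at most $1$. The deviation does not cover its cost. This profile is an exact equilibrium, also in CFT's conditional sense, and its welfare is zero.

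In the fluid model, let each location send volume $\min(S_\ell,\epsilon)/2$ to $B$ and the rest to $A$. In period 2, use the threshold $0$ if $S_B\le\epsilon$, and $\min(P_{BB},C)$ otherwise. When $S_B\le\epsilon$, the request volume is at most $\epsilon$, so (3) permits these refusals. In period 1, therefore, $u=0$ and $A$ is the best destination. The volumes sent to $B$ are small enough to be exempt from (3). This is an $\epsilon$-equilibrium with welfare at most zero. ∎

It remains to compare Assumption 3 with CFT's hypotheses. Their third matching property says that one driver's action has a vanishing effect on the law of the next supply vector, at all states and for all profiles.

Suppose this refers to weak convergence, or only to actions actually taken. Then it does not exclude the example, in which first-period actions are deterministic and a deviation moves supply by $1/k$.

Suppose instead that it is a total-variation bound covering deviations, and that $|\mathcal L|\ge2$. Consider a state with a single driver, who declines all offers. If $\bar M_{d,\omega'}=0$, the event that $d$ is empty next period has probability at least $\mathbb P(\omega'\mid\omega)$ when she drives elsewhere. It has probability zero when she drives to $d$. The bound therefore forces $\bar M_{d,\omega'}>0$ for all $d$ and $\omega'$, and Assumption 3 holds automatically.

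With a single location, Theorem 3 needs no entry condition, and (B) is needed only for $S\ge\mu$. Supply cannot fall, so Step 1 goes through when the limiting supply is positive. When it is zero, the current period contributes $o(1)$ to welfare.

## Appendix A: A Matching Process Satisfying Assumption 2

The first stage of CFT's process works as follows at a location with $n$ drivers. If no dispatch is planned, no offer is made. Otherwise the drivers are put in uniformly random order and cut into consecutive blocks, one for each destination. Block $d$ has size $n\,g^*_{\ell d}/\sum_eg^*_{\ell e}$, rounded up or down. Its members are offered $d$ in turn, until the block or the requests run out. A driver's offer depends only on the requests, the order and the drivers before her, as §2 requires.

**Proposition 2.** *This process satisfies Assumption 2.*

*Proof.* Locations with $S_\ell=0$ hold $o(k)$ drivers. So fix a location with $S_\ell>0$ and drop the index $\ell$. All error terms below are in probability.

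We use one sampling fact. Attach independent indicators with average mean $a$ to the drivers, independently of the order. Then their sum over an interval $I$ of positions is $a|I|+o(k)$, uniformly in $I$. Indeed, indicators at distinct positions are nonpositively correlated, so every initial sum has variance at most $n$. Apply Chebyshev's inequality on a grid of mesh $\theta k$, and let $\theta\downarrow0$.

Let $L_d$ be the size of block $d$ and $N_d$ the number of offers made in it, both divided by $k$. Let $G_{de}$ be the volume of drivers with $e_i=e$ who accept $d$. Let $a_{de}$ be the average over drivers of $\mathbb P(X_i\le x_{id},\,e_i=e)$, and put $a_d=\sum_ea_{de}$. The request volume is $g^*_d+o(1)$, by Assumption 1 and Chebyshev's inequality. The sampling fact gives

$$G_{de}=a_{de}N_d+o(1),\qquad G_d=a_dN_d+o(1)=\min(g^*_d,a_dL_d)+o(1).$$

Since $a_{de}\le a_d$, it follows that $G_{de}=(a_{de}/a_d)G_d+o(1)$. Every driver who is not dispatched relocates to her $e_i$. So for arbitrary choices, $Z$ is within $o(1)$ of a nonrandom vector. Changing one driver's choice alters at most two trips: her own, and that of one later acceptor in her block. These two facts give part 3.

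Now suppose the drivers follow $(x,\rho)$, and pass to a subsequence along which $Z\to(g,h)$. Applying the sampling fact to the indicators $\mathbf 1\{X_i\le x_d,\,e_i=e\}$ gives

$$G_{de}=\rho_eN_d\,x_d/C+o(1).$$

Hence $G_{de}=\rho_eG_d+o(1)$, which yields (1). If $x_d>0$, then $N_d\to Cg_d/x_d$. Each driver's position is uniform, so her probability of being offered $d$ tends to $Cg_d/(x_dS)$. This proves part 1.

Finally, suppose $g_d<g^*_d$. With probability $1-o(1)$ some requests remain, so the whole block receives offers. By (7), $N_d\to Cg^*_d/x^*$. Thus $g_d=g^*_d\,x_d/x^*$, and so $x_d<x^*$. This proves part 2. ∎
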